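# THE LIMITS OF LARGE SAMPLE OPTIMALITY WHEN THE WHOLE KERNEL IS CHOSEN FROM THE DATA

Claude

*Autonomous unpublished manuscript*

Hall (1983) showed that least squares cross-validation does asymptotically as well as the best window for a given kernel. We determine how far this remains possible when the competitor is the best of all nonnegative kernels. Consider bounded densities on $\mathbb R^d$ whose spectral energy beyond frequency $N$ is $O\{(\log N)^{-p}\}$. If $0\le p<4/d$, every estimator falls behind the best kernel by a polynomial factor, for some fixed density and along a subsequence. A factor $o(n^{(4-dp)/\{(d+5)(p+1)\}})$ is attainable, and no prescribed smaller order is. If $p\ge4/d$, a sample-splitting estimator loses nothing asymptotically. When $d\le3$ and $p>4/d$, the same is true of ordinary cross-validation over a nonrandom finite list of nonnegative kernels.

*Key words and phrases.* Asymptotic optimality, cross-validation, integrated square error, kernel selection, lower bound, nonparametric density estimation.

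## 1. Introduction.

Rudemo (1982) and Bowman (1984) proposed least squares cross-validation as a way of choosing the window of a kernel density estimator, and Hall (1983) gave the first proof of its asymptotic optimality. His kernel is a smooth symmetric probability density, fixed in advance, and his sampling density has two derivatives. Stone (1984) showed that on the line a bounded density is enough. Hall and Marron (1987) found a limit to the speed with which the best window can be approached.

Later work enlarged the class of competitors. Rigollet (2006) and Dalelane (2005) proved exact oracle inequalities for kernels with monotone Fourier transform, the latter by cross-validation. Rigollet and Tsybakov (2007) and Lerasle, Magalhães and Reynaud-Bouret (2016) treated finite families, with remainders that grow with the size of the family. In the negative direction, Devroye and Lugosi (2000) showed that a window which varies with location cannot be tuned optimally in $L^1$.

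None of these results covers the class from which Hall's kernel is drawn, that of all symmetric probability densities. This class contains comb-shaped kernels which pass isolated high frequencies. Such kernels can beat every monotone filter by a power of $n$; see Remark 1 below.

To pose the problem, let $X_1,\dots,X_n$ be a random sample from a bounded density $f$ on $\mathbb R^d$. Let $\mathcal K$ be the class of even, square integrable probability densities, and write $\|\cdot\|$ for the $L^2$ norm. We absorb the window into the kernel, and put
$$f_n(x\mid K)=n^{-1}\sum_{j=1}^nK(x-X_j),\qquad I_n(K)=\|f_n(\cdot\mid K)-f\|^2,\qquad M_n(K)=E\,I_n(K).$$
The standard of comparison is
$$R_n=\inf_{K\in\mathcal K}M_n(K).$$
Admitting asymmetric densities would not lower $R_n$, since symmetrising a kernel never increases $M_n$ (Cline, 1988). The cross-validatory criterion, in the second of the two forms considered by Hall, is
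$$\beta_n(K)=\|f_n(\cdot\mid K)\|^2-\frac2{n(n-1)}\sum_{i\ne j}K(X_i-X_j).$$

This criterion cannot simply be minimised over $\mathcal K$. Let $J$ be the uniform density, of height $H$, on two small balls centred at $\pm(X_1-X_2)$. For $K=(1-n^{-2})K_0+n^{-2}J$ with $K_0\in\mathcal K$, we have $\beta_n(K)\le2\|K_0\|^2-2n^{-4}H$, which tends to $-\infty$ as the balls shrink.

We therefore ask whether any estimator $g_n$ at all can satisfy
$$\|g_n-f\|^2\le\{1+o_p(1)\}R_n.\tag{1.1}$$
We shall find the exact amount of smoothness which makes (1.1) possible, and the exact order of the loss on the logarithmic classes below that level. We know of no earlier determination of either.

## 2. Results.

Let $\varphi$ be the characteristic function of $f$, and define
$$T(N)=\int_{|t|>N}|\varphi(t)|^2\,dt.$$
Given a positive nonincreasing function $\tau$ on $[3,\infty)$, let $\mathcal F(\tau)$ be the class of bounded densities with $T(N)=O\{\tau(N)\}$ as $N\to\infty$. Write $\mathcal F_p$ for this class when $\tau(N)=(\log N)^{-p}$. Thus $\mathcal F_0$ consists of all bounded densities, and a bounded density with any positive Sobolev smoothness lies in every $\mathcal F_p$. For $0\le p<4/d$, put
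$$Q_n=n^{(4-dp)/\{(d+5)(p+1)\}}.$$

An estimator is any measurable function of the sample with values in $L^2$. As in the theorems of Hall and Stone, the density is held fixed while $n\to\infty$. We begin with the lower bound.

**THEOREM 1.** *Let $g_n$ be any sequence of estimators.*

(i) *If $\limsup_{N\to\infty}\tau(N)(\log N)^{4/d}=\infty$, there is an $f\in\mathcal F(\tau)$ such that $\|g_n-f\|^2/R_n\to\infty$ almost surely along a nonrandom subsequence.*

(ii) *If $0\le p<4/d$ and $0<\varepsilon_n\to0$, there is an $f\in\mathcal F_p$ such that $\|g_n-f\|^2/(\varepsilon_nQ_nR_n)\to\infty$ almost surely along a nonrandom subsequence.*

*In both cases $f$ may be taken uniformly continuous, with all moments finite.*

The obstruction is therefore unrelated to heavy tails or infinite peaks. It comes from an oscillation whose frequency the data cannot identify, but which a kernel tuned to that frequency reproduces at little cost in variance.

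The remaining theorems show that both parts of Theorem 1 are sharp. The main step is to replace $\mathcal K$ by a short finite list. This cannot be done by approximation in $L^2$, because the relevant sets of kernels are not totally bounded. Instead we approximate $1-\hat K$ with small *relative* error, where $\hat K$ is the characteristic function of $K$. From now on $c$ and $C$ denote positive constants depending only on $d$.

**THEOREM 2.** *Let $0<\varepsilon\le\frac12$, $\rho\ge2$, $N\ge\rho/\varepsilon$ and $\ell=\log(\rho/\varepsilon)$. There is a set $\mathcal L(\varepsilon,\rho,N)\subset\mathcal K$ with at most*
$$\exp(C\varepsilon^{-4}\ell^9\log N)$$
*elements, each satisfying $\|L\|_\infty\le C\varepsilon^{-1}\ell\|L\|^2$, which has the following property. For every $K\in\mathcal K$ supported in the unit ball with $\|K\|^2\le\rho$, some $L$ in the set satisfies*
$$\|L\|^2\le(1+\varepsilon)\|K\|^2,\qquad 1-\hat L(t)\le(1+\varepsilon)\{1-\hat K(t)\}\quad\text{for all }|t|\le N.\tag{2.1}$$

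Relative approximation of $1-\hat K$ is also the aim of spectral sparsification of Cayley graphs; see Hsieh et al. (2025) and Basu, Kothari, Meka and Tudose (2026). Describing a kernel by about $\log N$ generators would, however, take of order $(\log N)^2$ bits. To reach the exponent $4/d$ by way of a list we need a bound linear in $\log N$.

For each integer $v\ge1$, let $\mathcal L(v)$ consist of the kernels $2^{jd}L(2^j\cdot)$ with
$$0\le j\le v,\qquad L\in\mathcal L\{k^{-1},e^k,\exp(c_0v/k^{13})\},$$
where $k\ge2$ runs over the integers for which $\exp(c_0v/k^{13})\ge ke^k$. The constant $c_0\le1$ is chosen so that each constituent set has at most $e^v$ elements. Since $k^{14}\le v$,
$$|\mathcal L(v)|\le e^{3v},\qquad\|L\|_\infty\le Cv^{1/7}\|L\|^2\quad\text{for }L\in\mathcal L(v).\tag{2.2}$$
These lists depend on neither $f$ nor the data.

**THEOREM 3.** *Let $K_n^*$ minimise $\beta_n$ over $\mathcal L(v_n)$. Then $I_n(K_n^*)/R_n\to1$ in probability in each of the following cases:*

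(a) *$d\le3$, $f\in\mathcal F_p$ for some $p>4/d$, and $v_n=\lceil n^{d/(d+4)}/\log n\rceil$;*

(b) *$d$ is arbitrary, $f$ is bounded, $T(N)=O(N^{-a})$ for some $a>0$, and $v_n=\lceil(\log n)^{15}\rceil$.*

On the line, then, the unmodified criterion is optimal among all nonnegative kernels when $p>4$, while no method is optimal throughout $\mathcal F_p$ when $p<4$. The lists are large, and we make no claim that the search is practical.

To cover the endpoint, all dimensions, and the range below the threshold, we use a different estimator. It involves sample splitting and truncation, and need not have the form $f_n(\cdot\mid K)$ with $K\in\mathcal K$.

**THEOREM 4.** *For each $d$ there is a single sequence of estimators $g_n$ such that*

(i) *(1.1) holds for every $f\in\mathcal F_{4/d}$;*

(ii) *$\|g_n-f\|^2=o_p(Q_nR_n)$ for every $0\le p<4/d$ and every $f\in\mathcal F_p$.*

Combining the first parts of Theorems 1 and 4 gives a dichotomy.

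**COROLLARY.** *Some sequence of estimators satisfies (1.1) for every $f\in\mathcal F(\tau)$ if and only if $\tau(N)=O\{(\log N)^{-4/d}\}$. If this condition fails, then even $\|g_n-f\|^2=O_p(R_n)$ cannot hold throughout $\mathcal F(\tau)$.*

We close this section with two remarks on the case $d=1$. They are verified at the end of Section 3.

**REMARK 1.** There is a bounded density with $T(N)=O(N^{-1})$ for which, along a subsequence, $R_n=O\{n^{-3/4}(\log n)^4\}$. Along the same subsequence, the best kernel whose Fourier transform is nonincreasing in $|t|$ has risk of order at least $n^{-1/2}$. So does the best window for any fixed kernel in $\mathcal K$. Theorem 3(b) can therefore improve by a power of $n$ on window selection and on the monotone oracle.

**REMARK 2.** For every bounded density, the best window for a fixed compactly supported kernel in $\mathcal K$ has risk $o(n^{2/3}R_n)$. By Stone's theorem, his cross-validated estimator with the Epanechnikov kernel has error $o_p(n^{2/3}R_n)$. Since $Q_n=n^{2/3}$ when $p=0$, no estimator has a better guarantee of this kind over all bounded densities.

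## 3. Proofs.

Put $\alpha=4/(d+4)$ and $\theta=p/(p+1)$. When $p<4/d$ we have $\theta<\alpha$ and
$$n^{\alpha-\theta}=Q_n^{(d+5)/(d+4)}.\tag{3.1}$$
Define
$$B(K)=\|K*f-f\|^2=(2\pi)^{-d}\int(1-\hat K)^2|\varphi|^2,\qquad\bar M_n(K)=B(K)+n^{-1}\|K\|^2.$$
For $K\in\mathcal K$,
$$0\le\bar M_n(K)-M_n(K)=n^{-1}\|K*f\|^2\le n^{-1}\|f\|^2.\tag{3.2}$$
Constants implied by $O$ may depend on $f$ and on any parameters held fixed.

**PROOF OF THEOREM 1.** Let $\psi\ge0$ be a nonzero, smooth, even function supported in $|t|\le\frac12$. Then $\varphi_0=\psi*\psi/\|\psi\|^2$ is the characteristic function of an even Schwartz density $f_0$. It is nonnegative, vanishes for $|t|\ge1$, and satisfies $1-\varphi_0(t)\le C|t|^2$.

We may suppose that $\tau\le1$. Put $\lambda_n=1$ in case (i). In case (ii), put $\lambda_n=\varepsilon_nQ_n$ and $\tau(N)=(\log N)^{-p}$. Starting from $a_0=\frac12$, $n_0=1$ and $N_0=3$, we choose $N_k$ recursively and define
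$$a_k^2=\tau(N_k)\min\Big(\frac{a_{k-1}^2}4,\frac1{n_{k-1}}\Big),\qquad n_k=\Big\lfloor\frac{\log N_k}{k^2a_k^2}\Big\rfloor,\qquad A_k=(n_k^\alpha a_k^2)^{(d+4)/(d+5)}.$$
Let $c_k$ denote positive numbers which do not depend on the choice of $N_k$. For large $N_k$,
$$n_k^\alpha a_k^2\ge c_k\{\tau(N_k)(\log N_k)^{4/d}\}^{1-\alpha}.$$
In case (ii) we also have $n_k\ge c_k(\log N_k)^{p+1}$. This gives $a_k^2\ge c_kn_k^{-\theta}$, and so $A_k\ge c_kQ_{n_k}$ by (3.1). In either case we can choose $N_k\ge\max(100,2N_{k-1},e^{k^2})$ so that $n_k>n_{k-1}$ and
$$A_k\ge\max(1,\;kN_{k-1}^4\lambda_{n_k}).\tag{3.3}$$

Let $\Omega_k$ be the set of even integers in $[\frac12N_k+1,N_k-1]$, so that $|\Omega_k|\ge N_k^{1/2}$. For $\omega\in\prod_k\Omega_k$, define
$$f_\omega(x)=f_0(x)\Big\{1+\sum_{k\ge1}a_k\cos(\omega_kx_1)\Big\}.\tag{3.4}$$
With $e_1$ the first coordinate vector, the $k$th term has Fourier transform $\frac12a_k\{\varphi_0(t-\omega_ke_1)+\varphi_0(t+\omega_ke_1)\}$. This is supported in $N_{k-1}\le|t|\le N_k$. Since $\sum_{k\ge1}a_k\le\frac12$, the function $f_\omega$ is a bounded, uniformly continuous density with all moments finite. For $N_{k-1}\le N<N_k$ we have $T(N)\le Ca_k^2\le C\tau(N)$. Hence $f_\omega\in\mathcal F(\tau)$.

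We first bound the risk of the best kernel. Fix $k$, and write $a=a_k$, $n=n_k$ and
$$z=(a^2/n^4)^{1/(d+5)},\qquad h=z^{1/4},\qquad m=A_k^{1/4}.$$
Then $a^2/z=A_k$ and $h^4=a^2m^{-4}=m/(nh^d)=z$. Since $A_k\ge1$, we have $a^2\ge n^{-\alpha}$ and $z\ge n^{-\alpha}$. Therefore
$$h^{-1}\le n^{1/(d+4)}\le na^2\le\log N_k\le\omega_k/2.$$
Consider
$$K(x)=h^{-d}f_0(x/h)\sum_{j\in\mathbb Z}e^{-j^2/m^2}\cos(j\omega_kx_1),\qquad\hat K(t)=\sum_{j\in\mathbb Z}e^{-j^2/m^2}\varphi_0\{h(t-j\omega_ke_1)\}.$$
The first series is nonnegative by Poisson summation. The terms of the second are nonnegative and do not overlap. Thus $K\in\mathcal K$ and $\|K\|^2\le Cmh^{-d}$.

Moreover $0\le1-\hat K(t)\le\min(1,Ch^2|t|^2)$ for all $t$, and $1-\hat K(t)\le m^{-2}+Ch^2$ when $|t\pm\omega_ke_1|\le1$. Treating separately the terms of (3.4) before, at and after index $k$, and using $a_{k+1}^2\le1/n\le z$, we obtain
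$$R_{n_k}\le C\{N_{k-1}^4h^4+a^2(m^{-4}+h^4)+a_{k+1}^2+m/(nh^d)\}\le CN_{k-1}^4z.\tag{3.5}$$

Now let the $\omega_k$ be independent and uniform on the sets $\Omega_k$, and condition on all but the $k$th. The density $f^{(k)}$ obtained by deleting the $k$th term of (3.4) is at least $f_0/2$. So the Kullback–Leibler divergence of $f_\omega$ from $f^{(k)}$ is at most
$$\int(f_\omega-f^{(k)})^2/f^{(k)}\le2a_k^2.$$
Different values of $\omega_k$ give densities at distance $a_k\|f_0\|$ from one another. On the event
$$E_k=\{\|g_{n_k}-f_\omega\|<\tfrac12a_k\|f_0\|\},$$
the one nearest to $g_{n_k}$ therefore identifies $\omega_k$. By Fano's inequality,
$$P(E_k)\le(2n_ka_k^2+\log2)/\log|\Omega_k|\le Ck^{-2}.$$

By Fubini's theorem and the Borel–Cantelli lemma, for almost every $\omega$ only finitely many $E_k$ occur, almost surely under $f_\omega$. Outside $E_k$, the bounds (3.3) and (3.5) give
$$\|g_{n_k}-f_\omega\|^2/R_{n_k}\ge cA_kN_{k-1}^{-4}\ge ck\lambda_{n_k}.$$
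This proves both parts. ∎

**PROOF OF THEOREM 2.** For $K\in\mathcal K$ define
$$s_K(t)=\Big\{\int\sin^2(t\cdot x/2)K(x)\,dx\Big\}^{1/2},$$
so that $1-\hat K=2s_K^2$. The function $s_K$ is even, and subadditive by Minkowski's inequality. Plancherel's theorem gives
$$\operatorname{vol}\{t:s_K(t)\le\tfrac12\}=\operatorname{vol}\{t:\hat K(t)\ge\tfrac12\}\le C\|K\|^2.\tag{3.6}$$
If $A$ is a symmetric set of $K$-mass $\mu>0$, write $K|A=\mu^{-1}K1_A$. Because $K\ge0$,
$$\|K|A\|^2\le\mu^{-2}\|K\|^2,\qquad s_{K|A}^2\le\mu^{-1}s_K^2.\tag{3.7}$$

We need two lemmas. The first uses a sumset device which goes back to Halász (1977).

**LEMMA 1.** *Let $K\in\mathcal K$, and let $V$ be a positive definite matrix with $s_K(t)\le|Vt|/2$ for all $t$. Let $P$ be a finite set of at least two points on which $s_K\le\delta$, where $0<\delta\le\frac18$. If $|V(t-t')|\ge1$ for distinct $t,t'\in P$, then*
$$|P|\le C\delta\|K\|^2\det V.\tag{3.8}$$
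*In particular, if $K$ is supported in $|x|\le h$, then*
$$s_K(t)\ge c\min(1,h|t|)/(h^d\|K\|^2).\tag{3.9}$$

PROOF. Measure distances in the norm $|V\cdot|$. Let $u$ be the difference of two points of $P$ at maximal distance, and let $k=\lceil1/(32\delta)\rceil$. The sets $P+2ju$, $0\le j<k$, supply $k|P|$ points at mutual distances at least 1. At each of them $s_K\le\delta+4(k-1)\delta\le\frac14$. The open balls of radius $\frac12$ about these points are disjoint and lie in $\{s_K\le\frac12\}$. Each has volume $c/\det V$, so (3.8) follows from (3.6).

For $|t|\ge1/h$, take $V=hI$ and $P=\{0,t\}$. This proves (3.9) if $s_K(t)\le\frac18$. Otherwise (3.9) holds because $h^d\|K\|^2\ge c$, by the Cauchy–Schwarz inequality. For $0<|t|<1/h$, concavity of the sine gives $s_K(t)\ge h|t|\,s_K\{t/(h|t|)\}$. ∎

The second lemma says that, after a little mass is discarded, no frequency owes its value of $s_K$ to a very rare set of points. The iteration is modelled on the outlier removal of Dunagan and Vempala (2004). Counting subset sums is familiar from work on Cayley graphs, such as Hsieh et al. (2025).

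For a closed subset $A$ of the unit ball, put $\sigma_A(t)=\max_{x\in A}|\sin(t\cdot x/2)|$. This function is even and subadditive, and $\sigma_A(t)\le|t|/2$.

**LEMMA 2.** *Let $K$ be as in Theorem 2. There is a closed symmetric subset $A$ of the unit ball, of $K$-mass at least $1-\varepsilon$, such that $G=K|A$ satisfies*
$$\sigma_A^2(t)\le\Lambda s_G^2(t)\quad\text{for all }t,\qquad\text{where }\Lambda=C\ell^4/\varepsilon.\tag{3.10}$$

PROOF. Let $q=\lceil C_1\ell\rceil$, where $C_1$ is large and depends only on $d$. Let $A_0$ be the closed unit ball. Given $A_i$, look for a frequency $t_i$ with $|t_i|\ge1$ such that
$$\{x\in A_i:|\sin(t_i\cdot x/2)|>\sigma_{A_i}(t_i)/(4q)\}$$
has $K$-mass at most $\varepsilon/q^2$. If there is one, delete this set to obtain $A_{i+1}$. Otherwise stop.

Suppose that $q^2$ steps can be made, and let $G=K|A_{q^2}$. Then $\|G\|^2\le4\rho$, and by (3.9),
$$1\ge\sigma_{A_i}(t_i)\ge s_G(t_i)\ge c/\rho.$$
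These $q^2$ numbers lie in at most $q$ dyadic intervals. So $q$ of them lie in one interval $(\delta,2\delta]$, with $c/\rho\le\delta\le\frac12$.

Call the corresponding frequencies $u_1,\dots,u_q$, in order of use, and let $A^{(b)}$ be the set in force when $u_b$ was chosen. Then
$$\sigma_{A^{(b)}}(u_b)>\delta,\qquad\sigma_{A^{(b)}}(u_a)\le\frac{\delta}{2q}\quad(a<b),\qquad s_G(u_a)\le\frac{\delta}{2q}\quad(1\le a\le q).$$
The sums over two different subsets of $\{u_1,\dots,u_q\}$ differ by $\pm u_b+\sum_{a<b}\xi_au_a$, for some $b$ and some $\xi_a\in\{0,\pm1\}$. At this difference $\sigma_{A^{(b)}}\ge\delta/2$, so its length is at least $\delta$.

At each subset sum, $s_G\le\delta/2\le\frac14$. Hence $\{s_G\le\frac12\}$ contains $2^q$ disjoint open balls of radius $\delta/2$. By (3.6), $2^q\le C\rho^{d+1}$, which is false if $C_1$ is large.

The process therefore stops at a set $A$ of mass at least $1-\varepsilon$. With $G=K|A$, the stopping rule gives $s_G^2(t)\ge\varepsilon\sigma_A^2(t)/(16q^4)$ for $|t|\ge1$. For $0<|t|<1$, use $\sigma_A(t)\le2|t|\sigma_A(t/|t|)$ and $s_G(t)\ge|t|s_G(t/|t|)$. ∎

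We return to the theorem. It suffices to treat small $\varepsilon$ and to obtain (2.1) with $1+C\varepsilon$ in place of $1+\varepsilon$. That result may then be applied with $\varepsilon/C$ and $CN$.

Call $G\in\mathcal K$ *regular* if $\|G\|^2\le4\rho$ and $G$ vanishes outside a closed subset $A$ of the unit ball for which (3.10) holds. By Lemma 2 and (3.7), we need only approximate regular kernels. For these, (3.9) gives
$$s_G(t)\ge c\varepsilon/\rho\qquad(|t|\ge\varepsilon).\tag{3.11}$$
Let $Z$ be a minimal $\varepsilon^2/\rho$-net in the shell $\varepsilon\le|t|\le N$. Let $\Psi$ consist of the functions
$$x\mapsto\pm\min\{1,4^j\sin^2(t\cdot x/2)\},\qquad t\in Z,\quad0\le j\le C\ell.$$
Then $|\Psi|\le N^C$.

We classify the regular kernels by entropy descent, as in Lee (2017). Put $\gamma=\varepsilon/\Lambda$, and let $P_0$ be the uniform density on the unit ball. While some $\psi\in\Psi$ has $\int\psi(G-P_i)>\gamma$, let $P_{i+1}$ be the density proportional to $P_ie^{\gamma\psi}$. Hoeffding's lemma gives
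$$\log\int P_ie^{\gamma\psi}\le\gamma\int\psi P_i+\gamma^2/8.$$
So each step lowers the nonnegative quantity $\int G\log(G/P_i)$ by at least $7\gamma^2/8$. By Jensen's inequality its initial value is at most $\log(C\|G\|^2)\le C\ell$. The process ends within $C\ell/\gamma^2$ steps.

Fix one such run for each regular $G$, and put two kernels in the same class if their runs use the same sequence of functions. The number of classes is at most
$$(|\Psi|+1)^{C\ell/\gamma^2}\le\exp(C\varepsilon^{-4}\ell^9\log N).$$
If $G$ and $G'$ are in the same class, then $|\int\psi(G-G')|\le2\gamma$ for all $\psi\in\Psi$.

Let $A$ and $A'$ be the sets associated with such a pair, and let $t\in Z$. Choose $j\ge0$ with
$$2^{-j-1}<\max\{\sigma_A(t),\sigma_{A'}(t)\}\le2^{-j}.$$
By (3.11), $j\le C\ell$. The corresponding member of $\Psi$ equals $4^j\sin^2(t\cdot x/2)$ on $A\cup A'$. Hence by (3.10),
$$|s_G^2(t)-s_{G'}^2(t)|\le2\gamma4^{-j}\le8\varepsilon\max\{s_G^2(t),s_{G'}^2(t)\}.$$
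Thus $s_{G'}\le(1+C\varepsilon)s_G$ on $Z$.

This inequality extends to the shell, by (3.11) and the bound $|s_G(t)-s_G(t')|\le|t-t'|/2$, both of which hold also for $G'$. It extends to $0<|t|<\varepsilon$ because, for either kernel, $s(t)/|t|$ and $s(\varepsilon t/|t|)/\varepsilon$ agree to within a factor $1+C\varepsilon^2$.

From each class select a member $G'$ whose squared norm is within a factor $1+\varepsilon$ of the infimum over the class. These representatives satisfy (2.1) with $1+C\varepsilon$.

It remains to bound their heights. Each of the sets $\{G'\le c\varepsilon\}$ and $\{G'>4\rho/\varepsilon\}$ has $G'$-mass at most $\varepsilon$. The values in between are covered by $J\le C\ell$ bands $\{2^i<G'\le2^{i+1}\}$. Take the highest of these bands having mass at least $\varepsilon/J$, and replace $G'$ by $L=G'|\{G'\le2^{i+1}\}$. The mass discarded is at most $2\varepsilon$, so (3.7) preserves (2.1) with a larger $C$. The chosen band shows that $\|L\|_\infty\le(2J/\varepsilon)\|L\|^2$. ∎

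**PROOF OF THEOREM 3.** Put $r_n=n^\alpha R_n$, and call $f$ *smooth* if $\int|t|^4|\varphi|^2<\infty$. We first show that nearly optimal kernels can be confined to small balls.

**LEMMA 3.** *Let $f$ be bounded. Then $R_n\to0$ and $\liminf r_n>0$. If $f$ is smooth then $r_n=O(1)$, and otherwise $r_n\to\infty$. For each $\varepsilon>0$ there are kernels $K_n\in\mathcal K$, supported in $|x|\le h_n$ where $h_n$ is an integer power of 2, such that for large $n$,*
$$\bar M_n(K_n)\le(1+\varepsilon)R_n,\qquad h_n\asymp R_n^{1/4},\qquad\rho_n:=h_n^d\|K_n\|^2=O(r_n^{1/\alpha}).\tag{3.12}$$

PROOF. Rescaling a fixed compactly supported kernel shows that $R_n\to0$, and that $r_n=O(1)$ if $f$ is smooth.

By (3.2) there are $G_n\in\mathcal K$ with $m_n:=\bar M_n(G_n)=R_n+O(n^{-1})$. Choose $a>0$ with $|\varphi|\ge\frac12$ on $|t|\le a$. Since $B(G_n)\to0$, we have $s_{G_n}\to0$ in $L^4$ on this ball, and by subadditivity on every ball. Averaging $1-\hat G_n$ against a Gaussian density shows that $G_n$ converges weakly to the point mass at zero.

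Fix $\gamma\in(0,\frac12)$ with $(1-\gamma)^{-2}<1+\varepsilon$. Let $u_n<u_n'$ be radii of centred balls having $G_n$-mass $1-\gamma$ and $1-\gamma/2$. Then $u_n'\to0$. The matrix $\int_{|x|\le u_n'}xx^TG_n(x)\,dx$ has trace at least $\gamma u_n^2/2$. If $e_n$ is a leading unit eigenvector, then for large $n$,
$$s_{G_n}^2(t)\ge c\gamma u_n^2(e_n\cdot t)^2\qquad(|t|\le a).$$
Squaring and integrating, we find that $u_n^4=O\{B(G_n)\}=O(m_n)$.

Let $K_n=G_n|\{|x|\le u_n\}$. By (3.7), $\bar M_n(K_n)\le(1-\gamma)^{-2}m_n$. Therefore
$$c\le u_n^d\|K_n\|^2=O(nm_n^{1+d/4}).$$
It follows that $\liminf n^\alpha m_n>0$. Hence $m_n\sim R_n$ and $\liminf r_n>0$. Any power of 2 with $u_n\le h_n\asymp R_n^{1/4}$ now satisfies (3.12).

Finally, (3.9) gives
$$(h_n/\rho_n)^4\int_{|t|\le1/h_n}|t|^4|\varphi|^2\le CB(K_n)=O(h_n^4).$$
If $r_n$ is bounded along a subsequence then so is $\rho_n$, and $f$ is smooth. ∎

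In particular $nR_n\to\infty$, so $\bar M_n(K)/M_n(K)\to1$ uniformly over $\mathcal K$.

**LEMMA 4.** *In any dimension, $\min_{L\in\mathcal L(v_n)}\bar M_n(L)/R_n\to1$ in each of the following cases:*

(a) *$f\in\mathcal F_p$ with $p>4/d$, and $v_n=\lceil n^{1-\alpha}/\log n\rceil$;*

(b) *$f$ is bounded, $T(N)=O(N^{-a})$ with $a>0$, and $v_n=\lceil(\log n)^{15}\rceil$;*

(c) *$f\in\mathcal F_{4/d}$ is not smooth, and $v_n=\lceil n^{1-\alpha}\rceil$.*

PROOF. Fix $\varepsilon\le\frac12$, take $K_n$ from Lemma 3, and put
$$k=\lceil\max(\varepsilon^{-1},\log\rho_n)\rceil,\qquad N=\exp(c_0v_n/k^{13}).$$
Then $k=O\{\log(2+r_n)\}=O(\log n)$. For large $n$ we have $N\ge ke^k$, and $h_n=2^{-j}$ with $0\le j\le v_n$. Apply Theorem 2 to $h_n^dK_n(h_n\cdot)$ and scale back. We obtain $L\in\mathcal L(v_n)$ with
$$\bar M_n(L)\le(1+\varepsilon)^3R_n+4T(N).$$

It remains to check that $T(N)=o(R_n)$. In case (a),
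$$T(N)=O\{n^{-p(1-\alpha)}(\log n)^{14p}\}=o(n^{-\alpha}).$$
In case (b), $\log N$ is of order at least $(\log n)^2$, and again $T(N)=o(n^{-\alpha})$. In case (c),
$$T(N)=O(k^{52/d}n^{-\alpha})=O\big[R_nr_n^{-1}\{\log(2+r_n)\}^{52/d}\big]=o(R_n),$$
because $r_n\to\infty$. ∎

The next lemma extends the expansion in Hall's Theorem 1 to the whole list.

**LEMMA 5.** *Let $f$ be bounded. For every nonrandom sequence $K_n\in\mathcal K$, we have $I_n(K_n)/M_n(K_n)\to1$ in probability. If $v_n\to\infty$, $v_n=O(n^{3/7})$ and $v_n=o(nR_n)$, then uniformly in $K\in\mathcal L(v_n)$,*
$$I_n(K)=\{1+o_p(1)\}M_n(K),$$
$$\beta_n(K)+2n^{-1}\sum_jf(X_j)-\|f\|^2=\{1+o_p(1)\}M_n(K).$$

PROOF. Write $\nu(g)=n^{-1}\sum_jg(X_j)-\int gf$. For even $J$, let $W(J)$ be the degenerate part in the Hoeffding decomposition
$$\frac1{n(n-1)}\sum_{i\ne j}J(X_i-X_j)=\int(J*f)f+2\nu(J*f)+W(J).$$
Put $J_1=(1-n^{-1})K*K$, $b_K=K*f-f$ and $g_K=K*b_K-n^{-1}K*K*f$. Expanding the squares gives
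$$I_n(K)-M_n(K)=W(J_1)+2\nu(g_K),$$
$$\beta_n(K)+2n^{-1}\sum_jf(X_j)-\|f\|^2-M_n(K)=W(J_1-2K)+2\nu(g_K-b_K).$$

Let $M=\bar M_n(K)$. The arguments of $\nu$ are bounded by $2\|f\|_\infty$, and have $L^2$ norm $O(M^{1/2})$. The arguments of $W$ satisfy
$$\|J\|_1\le3,\qquad\|J\|^2\le9nM,\qquad\|J\|_\infty\le3\|K\|_\infty.$$
Hence $\operatorname{var}I_n(K)=O(M/n)=o(M^2)$, which proves the first assertion.

For the rest we use the inequality of Giné, Latała and Zinn (2000), in the undecoupled form given by Houdré and Reynaud-Bouret (2003). If $H$ is bounded, symmetric and degenerate, and $y\ge1$, then with probability at least $1-Ce^{-y}$,
$$\Big|\sum_{i\ne j}H(X_i,X_j)\Big|\le C\Big[n(yEH^2)^{1/2}+ny\|H\|_{\rm op}+\{ny^3\sup_xEH^2(x,X_1)\}^{1/2}+y^2\|H\|_\infty\Big].$$
Here $\|H\|_{\rm op}$ is the operator norm on $L^2(f\,dx)$.

For the degenerate part $H$ of $J(x-x')$, both second moments are at most $4\|f\|_\infty\|J\|^2$. Also $\|H\|_{\rm op}\le\|f\|_\infty\|J\|_1$ and $\|H\|_\infty\le4\|J\|_\infty$.

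Take $y=4v_n$, apply Bernstein's inequality to the terms in $\nu$, and use (2.2). With probability at least $1-Ce^{-v_n}$, both remainders are bounded, simultaneously for all $K\in\mathcal L(v_n)$, by a constant multiple of
$$(Mv_n/n)^{1/2}(1+v_nn^{-1/2})+v_n/n+Mv_n^{15/7}/n.$$
Since $M\ge R_n$ and $v_n^{15/7}=O(n^{45/49})$, this is $o(M)$ uniformly. ∎

In both cases of Theorem 3 the sequence $v_n$ satisfies the conditions of Lemma 5, since $d/(d+4)\le3/7$ when $d\le3$. The terms added to $\beta_n$ in that lemma do not involve $K$. Consequently
$$I_n(K_n^*)=\{1+o_p(1)\}M_n(K_n^*)=\{1+o_p(1)\}\min_{L\in\mathcal L(v_n)}M_n(L),$$
and Lemma 4 completes the proof. ∎

**PROOF OF THEOREM 4.** We use hold-out selection, a standard device in this setting; see for example Wegkamp (1999). A second stage removes the need to know a bound for $f$ or a good splitting ratio.

**LEMMA 6.** *Let $\mathcal A$ be a countable set of real kernels in $L^2$, not necessarily nonnegative. Let $\Delta(L)\ge0$ be weights with $\sum_{\mathcal A}e^{-\Delta(L)}<\infty$. There are estimators $g_n$ such that, for every bounded $f$, every nonrandom sequence $L_n\in\mathcal A$ and every fixed integer $j\ge3$,*
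$$\|g_n-f\|^2\le(1+5/j)I_{n(j)}(L_n)+O_p\big[n^{-1}\{\Delta(L_n)+(\log n)^5\}\big],$$
*where $n(j)=n-2\lfloor n/j\rfloor$.*

PROOF. Take integers $3\le j\le\log n$ and $1\le b\le\log n$, and put $m=\lfloor n/j\rfloor$. Let $g_L$ be $f_{n(j)}(\cdot\mid L)$ with its values truncated to $[0,b]$. Among these functions choose $g_{jb}$ to minimise, to within $1/n$,
$$\|g_L\|^2-2m^{-1}\sum g_L(X_i)+3jb\Delta(L)/m,$$
where the sum is over the next $m$ observations. If $\nu$ is the centred empirical measure of those observations, the first two terms equal $\|g_L-f\|^2-2\nu(g_L-f)$ plus a quantity free of $L$.

Suppose that $f\le b$. Then $\|g_L-f\|^2\le I_{n(j)}(L)$, $|g_L-f|\le b$ and $\int(g_L-f)^2f\le b\|g_L-f\|^2$. By Bernstein's inequality, with conditional probability at least $1-2e^{-y}\sum e^{-\Delta}$,
$$2|\nu(g_L-f)|\le j^{-1}\|g_L-f\|^2+3jb\{\Delta(L)+y\}/m\quad\text{for all }L.$$
On this event,
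$$(1-j^{-1})\|g_{jb}-f\|^2\le(1+j^{-1})I_{n(j)}(L_n)+6jb\{\Delta(L_n)+y\}/m+n^{-1}.\tag{3.13}$$

None of the $g_{jb}$ uses the last $m'=\lfloor n/\log n\rfloor$ observations. Let $g_n$ be the $g_{jb}$ which minimises the unpenalised criterion computed from these, and let $\nu'$ be their centred empirical measure. Let $\zeta$ be the maximum of $|\nu'(g-g')|/\|g-g'\|$ over pairs of distinct candidates. Then $E\zeta^2\le\|f\|_\infty(\log n)^4/m'$.

For each candidate $g$,
$$\|g_n-f\|^2-\|g-f\|^2\le2\zeta(\|g_n-f\|+\|g-f\|),$$
so $\|g_n-f\|\le\|g-f\|+2\zeta$. Combine this with (3.13) for a fixed $b\ge\|f\|_\infty$, and note that $(1+j^{-1})^2/(1-j^{-1})\le1+5/j$. ∎

We apply the lemma to a family $\mathcal A$ containing kernels of two kinds. The first kind consists of the members of $\mathcal L(v)$, $v\ge1$, with weight $4v$.

The second kind consists of the kernels $L_S$ whose Fourier transform is the indicator of
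$$S=\bigcup_i\pm\big(z_i+\{t:t^TH^{-1}t\le1\}\big).$$
Here $H$ is a positive definite integer matrix, and the $z_i$ are finitely many points of $\mathbb Z^d$. The weight is $2\sum\log(3+|u|)$, summed over all entries $u$ of $H$ and of the $z_i$. By Plancherel's theorem,
$$M_n(L_S)\le\int_{S^c}|\varphi|^2+n^{-1}\operatorname{vol}S.\tag{3.14}$$

A kernel with several descriptions is given its least weight. The summability condition holds by (2.2), and because $\sum_{u\in\mathbb Z}(3+|u|)^{-2}<1$.

*Part* (i). Use Lemma 4(b) if $f$ is smooth, and Lemma 4(c) otherwise. In either case there are $L_n\in\mathcal A\cap\mathcal K$ with $\bar M_n(L_n)\sim R_n$ and $\Delta(L_n)=o(nR_n)$. Now $M_{n(j)}(L_n)\le(1-2/j)^{-1}\bar M_n(L_n)$. Lemma 6 and the first assertion of Lemma 5 give
$$\|g_n-f\|^2\le\{(1+5/j)(1-2/j)^{-1}+o_p(1)\}R_n$$
for every $j\ge3$. This proves (1.1).

*Part* (ii). Take $K=K_n$ and $h=h_n$ from Lemma 3, with $\varepsilon=1$. Let $V$ be the square root of the covariance matrix of $K$, and $\lambda$ its least eigenvalue. Then $s_K(t)\le|Vt|/2$ for all $t$, and the eigenvalues of $V$ are at most $h$. By (3.9), $\lambda\ge ch/\rho_n$, so $\log(1/\lambda)=O(\log n)$.

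For $|t|\le1/h$ we have $s_K(t)\ge c|Vt|\ge c\lambda|t|$. Hence
$$\lambda^4\int_{|t|\le1/h}|t|^4|\varphi|^2=O(R_n).$$
Thus $\kappa_n=R_n^{-d/4}\det V$ is bounded, and tends to zero unless $f$ is smooth.

Put $\eta_n=Q_n^{-1/2}$ if $f$ is smooth, and $\eta_n=\max(\kappa_n,Q_n^{-1/2})$ otherwise. Put $\delta=(\eta_nQ_n)^{-1/4}$. Both $\eta_n$ and $\delta$ tend to zero. The set $\Gamma=\{s_K\le\delta\}$ is bounded, by the Riemann–Lebesgue lemma, and
$$\int_{\Gamma^c}|\varphi|^2\le C\delta^{-4}B(K)=O(\eta_nQ_nR_n).\tag{3.15}$$

Let $P$ be a maximal subset of $\Gamma$ which contains 0 and is 1-separated in the norm $|V\cdot|$. Put $w=|P|-1$. The open balls of radius $\frac12$ about its points are disjoint and lie in $\{s_K\le\frac12\}$. So (3.6) and (3.8) give, respectively,
$$(w+1)/\det V=O(nR_n),\qquad w=O(\delta\kappa_nr_n^{1/\alpha}).\tag{3.16}$$
In particular $w=o(n)$. If $f$ is smooth, then $w=0$ for large $n$.

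When $w\ge1$, put $\log N=(n/w)^{1/(p+1)}$, and retain the points of $P$ of Euclidean length at most $N+1/\lambda$. When $w=0$, retain the point 0. Round the retained points to points $z_i\in\mathbb Z^d$, and round the entries of $6V^{-2}$ to obtain a symmetric integer matrix $H$.

Since $h\to0$, for large $n$ the rounding moves each point by less than 1 in the norm $|V\cdot|$, and $4V^{-2}\le H\le9V^{-2}$. The resulting set $S$ therefore contains $\Gamma\cap\{|t|\le N\}$ when $w\ge1$, and all of $\Gamma$ when $w=0$. By (3.16),
$$\operatorname{vol}S=O(nR_n),\qquad\Delta(L_S)=O(nR_n\log n+w\log N),$$
the last term being absent when $w=0$.

When $w\ge1$, both $T(N)$ and $n^{-1}w\log N$ are $O\{(w/n)^\theta\}$. Since $\theta<\alpha$, they are $O(w^\alpha n^{-\theta})$. Lemma 6 with $j=3$, together with (3.14) and (3.15), now yields
$$\|g_n-f\|^2=O_p(\eta_nQ_nR_n+R_n\log n+w^\alpha n^{-\theta}).$$
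The first two terms are $o(Q_nR_n)$. The third is eventually zero if $f$ is smooth. Otherwise $\eta_n\ge\kappa_n$, and (3.16) and (3.1) give
$$w^\alpha n^{-\theta}=O\{(\delta\kappa_n)^\alpha n^{\alpha-\theta}R_n\}=O(\kappa_n^\alpha\eta_n^{-\alpha/4}Q_nR_n)=O(\kappa_n^{3\alpha/4}Q_nR_n)=o(Q_nR_n).\qquad∎$$

**PROOF OF THE REMARKS.** For Remark 1, use (3.4) with integers $N_k\ge\max\{100,\exp(N_{k-1})\}$, and with $a_k^2=1/N_k$ and $n_k=N_k^2$. Then $T(N)=O(N^{-1})$. The derivation of (3.5) used only $A_k\ge1$, $h^{-1}\le\omega_k/2$ and $a_{k+1}^2\le1/n_k$, all of which hold here. It applies with $z=n_k^{-3/4}$, and gives the stated bound for $R_n$.

Suppose next that $\hat K$ is nonincreasing in $|t|$. If $\hat K\le\frac12$ on $[\omega_k-1,\omega_k+1]$, the squared bias is at least $ca_k^2$. Otherwise $\hat K>\frac12$ on $[0,\omega_k-1]$, and for large $k$ the integrated variance is at least $c\omega_k/n_k$. Both quantities are of order $n_k^{-1/2}$. For a rescaled fixed kernel, either the same bias bound applies or, by the Riemann–Lebesgue lemma, the window is $O(1/\omega_k)$. The variance is then again of order at least $n_k^{-1/2}$.

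For Remark 2, let $\mu_n$ be the least risk over all windows for the fixed kernel $K_0$. Take $K_n$ from Lemma 3, and use the window $u=\|K_n\|^{-2}\le Ch_n$. By (3.9),
$$1-\hat K_0(ut)\le C\min(1,h_n|t|)^2\le C\rho_n^2\{1-\hat K_n(t)\}.$$
Hence $\mu_n/R_n=O(\rho_n^4)=O(r_n^5)$. Since $\mu_n\to0$, we also have $\mu_n/R_n=o(n^{4/5}/r_n)$. The geometric mean of these two bounds, with weights $\frac16$ and $\frac56$, is $o(n^{2/3})$. ∎
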